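# Superfast second-order methods for functions that are convex only on the feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract**

For convex functions with Lipschitz continuous third derivative, second-order methods are known to be essentially as efficient as third-order ones. We ask whether this remains true when the objective is convex only on the feasible set. It does not. If the set has a $\nu$-self-concordant barrier, the worst-case price of giving up the third derivative is a factor $\nu^{1/4}$, up to logarithms. We present a second-order method that makes $\tilde O(K^{1/5}+\nu^{1/4}K^{3/20})$ oracle calls, where $K=1+L_3R^4/\epsilon$ and $R$ is the diameter of the set. For cubic polynomials this gives $\tilde O(\nu^{1/4})$ calls, against $\tilde O(\nu^{1/2})$ for path-following schemes. We prove a matching lower bound for deterministic methods. We also show that on products of simplices the classical lower bound of order $k^{-7/2}$ returns, up to logarithms, even when $L_3=0$.

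**Keywords:** convex optimization, second-order methods, tensor methods, self-concordant barriers, lower complexity bounds

## 1 Introduction

**Motivation.** On convex functions with Lipschitz continuous Hessian, second-order methods cannot converge faster than $k^{-7/2}$ [3]. Nesterov [14] showed that they pass this limit when the third derivative is Lipschitz continuous. His rate $O(k^{-4})$ was improved to $\tilde O(k^{-5})$ in [11], and the total number of oracle calls has been determined up to constants in [9]. There are also extensions to composite problems [1] and to monotone equations [2]. These results suggest that third derivatives are never needed on this problem class.

All of them assume convexity, or monotonicity, on the whole space. The assumption enters through the inequality

$$\pm D^3f(x)[h]\ \preceq\ \tfrac1\xi\nabla^2f(x)+\tfrac\xi2L_3\|h\|^2I,\qquad \xi>0, \tag{1.1}$$

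which follows from convexity at the points $x\mp\xi h$. In a constrained problem these points may be infeasible, and many objectives are convex only where the constraints hold. Cubic costs of nonnegative flows are an example. For $f(x)=x^3$ on $[0,1]$, inequality (1.1) fails at the origin. Extending the function does not help, since it has no convex $C^3$ extension to the line.

This leads to the question of this paper. *What does it cost to replace the third derivative by second-order information, if the objective is convex only on the feasible set?*

The answer depends on the parameter $\nu$ of a self-concordant barrier for the set. Let $R$ bound its diameter, let $\epsilon$ be the required accuracy, and put $K=1+L_3R^4/\epsilon$. A third-order method needs $O(K^{1/5})$ oracle calls on any set. We construct a second-order method that needs

$$\tilde O\left(K^{1/5}+\nu^{1/4}K^{3/20}\right) \tag{1.2}$$

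calls. Thus the loss is at most $\tilde O(\nu^{1/4})$, and it disappears at high accuracy. The exponent $1/4$ is exact. There are cubic polynomials, convex on the feasible set, for which every deterministic second-order method needs $\Omega(\nu^{1/4}/\ln\nu)$ calls, while one third-order call reveals the whole function.

The closest earlier results come from interior-point theory. A cubic polynomial that is convex on a set is compatible, in the sense of [15], with any self-concordant barrier for it. Hence path-following minimizes it with $\tilde O(\nu^{1/2})$ Hessians. This approach was recently applied to the convexity region of an explicitly given cubic [10]. Those bounds also count linear systems. We count only calls to the oracle of the objective, and our auxiliary problems are more expensive than Newton steps.

**Contents.** Section 2 analyzes an accelerated scheme with trust regions defined by a Bregman distance. We use it twice. In Section 3, with a prox-function built from contracted copies of the barrier, it minimizes functions with almost affine Hessian in $\tilde O(\nu^{1/4})$ calls. In Section 4 it reduces the general problem to such functions on sets with a smaller barrier parameter, which gives (1.2). Section 5 proves the lower bounds, and Section 6 lists what remains open.

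**Notation and generalities.** We work in a finite-dimensional Euclidean space. A *convex body* is a compact convex set with nonempty interior. For $H\succ0$ we write $\|h\|_H=\langle Hh,h\rangle^{1/2}$. The Bregman distance of a function $d$ is

$$\beta_d(x,y)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle .$$

Our problem is

$$f^*=\min_{x\in Q}f(x), \tag{1.3}$$

where $Q$ is a known convex body of diameter at most $R$. The function $f$ is $C^3$ near $Q$ and convex on $Q$. By $L_p$ we denote a known bound on the Lipschitz constant of its $p$th derivative on $Q$. The second-order oracle returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)$. Auxiliary convex problems with explicit data are assumed to be solved exactly. We put

$$V=L_0R+L_1R^2,\qquad \Lambda=\ln\frac{3V}{\epsilon},\qquad 0<\epsilon\le V .$$

The notation $\tilde O$ hides powers of $\Lambda$ and $\ln\nu$.

A convex $C^3$ function $F$ on an open convex domain is *standard self-concordant* if it tends to infinity at the boundary and $|D^3F(x)[h]^3|\le2\|h\|_x^3$, where $\|h\|_x^2=\langle\nabla^2F(x)h,h\rangle$. It is a *$\nu$-self-concordant barrier* for a convex body $P$ if, in addition, its domain is $\operatorname{int}P$ and $\langle\nabla F(x),h\rangle^2\le\nu\|h\|_x^2$. In this case $\nu\ge1$ and $\nabla^2F\succ0$. Every convex body in $\mathbb R^n$ has a barrier with $\nu=O(n)$ [15].

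Let $\omega(t)=t-\ln(1+t)$. We use the following facts from [13, Chapter 5], valid for $x\in\operatorname{int}P$ and $y\in P$:

$$\|h\|_x\le1\ \Rightarrow\ x+h\in P,\qquad\quad \beta_F(x,y)\ge\omega(\|y-x\|_x), \tag{1.4}$$

$$\langle\nabla F(x),y-x\rangle\le\nu,\qquad F(x+\sigma(y-x))\le F(x)-\nu\ln(1-\sigma),\quad 0\le\sigma<1. \tag{1.5}$$

The next fact is also known (see [13, Section 5.1]). We include its short proof.

**Lemma 1** *Let $\Phi$ be standard self-concordant, with bounded level sets and minimal value zero, and let $\Theta>0$. Then $-(1+\Theta)\ln(\Theta-\Phi)$ is a $(1+\Theta)$-self-concordant barrier for the set $\{\Phi\le\Theta\}$.*

**Proof:** Let $\phi=-\ln(\Theta-\Phi)$. Fix $x$ and $h$, and put $t=\Theta-\Phi(x)\in(0,\Theta]$, $a=D\Phi(x)[h]/t$ and $b=(D^2\Phi(x)[h]^2/t)^{1/2}$. The first two derivatives of $\phi$ along $h$ are $a$ and $a^2+b^2$. The third is $2a^3+3ab^2+D^3\Phi(x)[h]^3/t$. By the Cauchy–Schwarz inequality, its absolute value is at most

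$$2\left[|a|\left(a^2+\tfrac32b^2\right)+\sqrt\Theta\,b^3\right]\le2\sqrt{1+\Theta}\left[a^2\left(a^2+\tfrac32b^2\right)^2+b^6\right]^{1/2}\le2\sqrt{1+\Theta}\,(a^2+b^2)^{3/2}.$$

Multiplying $\phi$ by $1+\Theta$ gives both required inequalities. $\square$

## 2 Accelerated scheme with Bregman trust regions

The scheme below belongs to the line of work started in [12]. It combines the contracting proximal iteration of [8], the ball oracles of [5, 6], and the damping of momentum from [4]. We need a version that also controls the gradients of an additional term $\psi$.

Let $P$ be a convex body, let $g$ be convex and differentiable on $P$, and let $\psi$ be differentiable on $\operatorname{int}P$. Let $d$ be a nonnegative, closed, strongly convex function whose domain $X$ is either $P$ or $\operatorname{int}P$. We assume that $d$ is continuously differentiable on $X$. The parameters are an integer $N\ge1$ and a number $\delta>0$.

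> **Accelerated Trust-Region Scheme** (2.1)
>
> **Initialization.** Set $\bar A=N/\delta$, $A_0=0$ and $x_0=v_0=\arg\min d$.
>
> **Iteration $k\ge0$** (while $A_k<\bar A$).
>
> **1.** Set $B_k=\min\{\bar A,\ (A_k^{1/4}+\bar A^{1/4}/N)^4\}$, $b_k=B_k-A_k$ and $\alpha_k=b_k/B_k$. Define
> $$z_k(v)=(1-\alpha_k)x_k+\alpha_kv,\qquad \varphi_k(v)=B_k\,g(z_k(v))+b_k\psi(v),$$
> $$S_k=\{v\in X:\ \beta_d(v_k,v)\le1\}.$$
>
> **2.** Find $u_k\in S_k\cap\operatorname{int}P$ such that
> $$\langle\nabla\varphi_k(u_k),u_k-v\rangle\le\tfrac12\quad\text{for all }v\in S_k. \tag{2.2}$$
>
> **3.** Let $v(\theta)=\arg\min_{v\in X}\{\theta\langle\nabla\varphi_k(u_k),v\rangle+\beta_d(v_k,v)\}$. If $v(1)\in S_k$, set $\theta_k=1$ (a *full* step). Otherwise choose $\theta_k\in(0,1)$ with $\beta_d(v_k,v(\theta_k))=1$ (a *damped* step).
>
> **4.** Set $v_{k+1}=v(\theta_k)$, $a_k=\theta_kb_k$, $A_{k+1}=A_k+a_k$ and $x_{k+1}=(A_kx_k+a_ku_k)/A_{k+1}$.

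Step 3 is well defined, since $v(\theta)$ is continuous and $v(0)=v_k$. The inequality $1-t^4\le4(1-t)$, with $t=(A_k/B_k)^{1/4}$, gives $B_k^{1/4}\alpha_k\le4\bar A^{1/4}/N$. Since $B_k\le\bar A$, we obtain

$$B_k\alpha_k^j\le\frac{4^j}{\delta N^{j-1}},\qquad j=1,2,3,4. \tag{2.3}$$

**Theorem 1** *Assume that some point $\bar x\in X$ satisfies*

$$d(\bar x)\le N,\qquad g(y)-g(\bar x)+\langle\nabla\psi(u),u-\bar x\rangle\ge-\delta\quad\text{for all }y\in P,\ u\in\operatorname{int}P. \tag{2.4}$$

*Then scheme (2.1) stops after $T\le6N$ iterations. The weights $w_k=a_k/\bar A$ sum to one, $x_T=\sum_{k<T}w_ku_k$, and*

$$g(x_T)-g(\bar x)+\sum_{k<T}w_k\langle\nabla\psi(u_k),u_k-\bar x\rangle\le\tfrac32\delta. \tag{2.5}$$

**Proof:** We combine the optimality condition for $v_{k+1}$ with (2.2) at $v=v_{k+1}$. This gives

$$\theta_k\langle\nabla\varphi_k(u_k),u_k-\bar x\rangle\le\tfrac12-\beta_d(v_k,v_{k+1})+\beta_d(v_k,\bar x)-\beta_d(v_{k+1},\bar x). \tag{2.6}$$

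Write $z=z_k(u_k)$. Then $\nabla\varphi_k(u_k)=b_k[\nabla g(z)+\nabla\psi(u_k)]$, and by convexity

$$b_k\langle\nabla g(z),u_k-\bar x\rangle\ge B_kg(z)-B_kg(z_k(\bar x))\ge B_kg(z)-A_kg(x_k)-b_kg(\bar x).$$

Also $A_{k+1}x_{k+1}=(1-\theta_k)A_kx_k+\theta_kB_kz$, and the two coefficients on the right sum to $A_{k+1}$. Hence

$$A_{k+1}g(x_{k+1})\le(1-\theta_k)A_kg(x_k)+\theta_kB_kg(z).$$

So the left-hand side of (2.6) is at least

$$A_{k+1}g(x_{k+1})-A_kg(x_k)-a_kg(\bar x)+a_k\langle\nabla\psi(u_k),u_k-\bar x\rangle .$$

Suppose that the first $k$ iterations contain $J$ full steps and $J'$ damped steps. Summing (2.6) and using $\beta_d(v_0,\bar x)\le d(\bar x)\le N$, we get

$$\sum_{i<k}a_i\left[g(x_k)-g(\bar x)+\langle\nabla\psi(u_i),u_i-\bar x\rangle\right]\le N+\tfrac12J-\tfrac12J'. \tag{2.7}$$

A full step either increases $A_k^{1/4}$ by $\bar A^{1/4}/N$ or ends the process. Hence $J\le N$. By (2.4), the left-hand side of (2.7) is at least $-\delta\bar A=-N$. Therefore $J'\le5N$. At termination $A_T=\bar A$, and (2.7) gives (2.5). $\square$

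## 3 Minimizing almost cubic functions

In this section $P$ is a convex body with a $\nu$-self-concordant barrier $F$.

**Definition 1** *A $C^2$ function $g$ is almost cubic on $P$ if there is an affine map $M$, with values in symmetric operators, such that*

$$0\prec M(x)\preceq\nabla^2g(x)\preceq2M(x),\qquad x\in P. \tag{3.1}$$

The method does not know $M$. Let $x^*$ minimize $g$ on $P$, and let $g^*=g(x^*)$. We assume that a constant $C$ is known with

$$g(x)-g^*\le C,\qquad\langle\nabla^2g(x)(y-z),y-z\rangle\le C,\qquad x,y,z\in P. \tag{3.2}$$

It will appear only inside logarithms.

The method works in stages, each of which halves the error. A small error is not enough to start the next stage, because we also need centrality with respect to $F$. We do not compute central points. Centrality on average will suffice.

**Definition 2** *A finite family of points $c_i\in\operatorname{int}P$, with weights $w_i>0$ summing to one, is a $\Delta$-center if its mean $c=\sum_iw_ic_i$ satisfies $g(c)-g^*\le\Delta$ and*

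$$\sum_iw_i\langle\nabla F(c_i),c_i-x^*\rangle\le\tfrac32\nu. \tag{3.3}$$

The single point $\arg\min F$ is a $C$-center. Given a $\Delta$-center with $\Delta\le C$, we set

$$N=\lceil28\nu^{1/4}\rceil,\qquad\sigma=\left(\frac{20}N\right)^3,\qquad\delta=\frac\Delta5,\qquad\psi=\frac\delta\nu F,\qquad H=\nabla^2g(c), \tag{3.4}$$

$$d(x)=\frac N{24\Delta}\|x-c\|_H^2+12\sum_iw_i\,\beta_F\big(c_i,\ c_i+\sigma(x-c_i)\big),\qquad x\in X=P. \tag{3.5}$$

Since $\sigma<\frac12$, the function $d$ is smooth on all of $P$.

The contraction by $\sigma$ explains the exponent $1/4$. It reduces the barrier part of $d(x^*)$ to $O(\sigma\nu)$. It also enlarges the trust regions, and Lemma 3 shows that $\sigma\approx N^{-3}$ still keeps the Hessian stable enough on them. The requirement $\sigma\nu\lesssim N$ then becomes $N^4\gtrsim\nu$.

**Lemma 2** *For the data (3.4), (3.5), condition (2.4) holds with $\bar x=x^*$.*

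**Proof:** Let $h=c-x^*$. For $t\in[0,1]$, condition (3.1) gives

$$\nabla^2g(x^*+th)\succeq(1-t)M(x^*)+tM(c)\succeq\tfrac t2H.$$

Since $\langle\nabla g(x^*),h\rangle\ge0$, Taylor's formula yields

$$\Delta\ge\int_0^1(1-t)\tfrac t2\|h\|_H^2\,dt=\tfrac1{12}\|h\|_H^2 .$$

Thus the first term of $d(x^*)$ is at most $N/2$. Next, $-\ln(1-\sigma)\le\frac32\sigma$. By (1.5) and (3.3), the second term is at most

$$12\left(\tfrac32\sigma\nu+\tfrac32\sigma\nu\right)=\frac{288000\,\nu}{N^3}\le\frac N2 .$$

The second inequality in (2.4) follows from $g(y)\ge g^*$ and the first inequality in (1.5). $\square$

It remains to implement Step 2 of (2.1). Fix an iteration $k$ and define

$$y=z_k(v_k),\qquad\gamma=\frac{B_k\alpha_k^3}\sigma,\qquad G=3\left(B_k\alpha_k^2\nabla^2g(y)+\gamma H\right),$$

$$\phi(v)=B_kg(z_k(v))+\frac\gamma2\|v-v_k\|_H^2 .$$

By (2.3) we have $\gamma\le N/(25\Delta)$. The quadratic part of $d$ therefore gives

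$$\gamma\|v-v_k\|_H^2\le1,\qquad v\in S_k. \tag{3.6}$$

The following lemma takes the place of inequality (1.1).

**Lemma 3** *For all $v\in S_k$ we have $\frac1{12}G\preceq\nabla^2\phi(v)\preceq G$.*

**Proof:** Put $h=v-v_k$, $p_i=c_i+\sigma(v_k-c_i)$ and $p=\sum_iw_ip_i=(1-\sigma)c+\sigma v_k$. We claim that

$$p\pm2\sigma h\in P. \tag{3.7}$$

We may assume $h\neq0$. Let $\rho_i=\sigma\|h\|_{p_i}>0$. By convexity of $\omega$ and by (1.4),

$$\omega\Big(\sum_iw_i\rho_i\Big)\le\sum_iw_i\,\beta_F(p_i,p_i+\sigma h)\le\tfrac1{12}\beta_d(v_k,v)\le\tfrac1{12}<\omega(\tfrac12).$$

Hence $\sum_iw_i\rho_i\le\frac12$, and so $\sum_iw_i/\rho_i\ge2$. By (1.4), the points $p_i\pm\sigma h/\rho_i$ belong to $P$. Averaging them and using convexity of $P$, we obtain (3.7).

Let $M'$ be the linear part of $M$. Since $M$ is positive at both points in (3.7),

$$\pm2\sigma M'[h]\preceq M(p)\preceq H+\sigma M(v_k).$$

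We also have $\alpha_kM(v_k)\preceq M(y)$ and $M(z_k(v))=M(y)+\alpha_kM'[h]$. With $\kappa=\alpha_k/\sigma$, this gives

$$\tfrac12M(y)-\tfrac\kappa2H\preceq M(z_k(v))\preceq\tfrac32M(y)+\tfrac\kappa2H .$$

Now (3.1) implies

$$\tfrac14\left(\nabla^2g(y)+\kappa H\right)\preceq\nabla^2g(z_k(v))+\kappa H\preceq3\left(\nabla^2g(y)+\kappa H\right).$$

It remains to multiply by $B_k\alpha_k^2$. $\square$

So one Hessian serves for the whole trust region. Starting from $u^0=v_k$, we run the gradient method

$$u^{j+1}=\arg\min_{v\in S_k}\left\{\langle\nabla\phi(u^j),v\rangle+\tfrac12\|v-u^j\|_G^2+b_k\psi(v)\right\}. \tag{3.8}$$

The set $S_k$ meets $\operatorname{int}P$, and $\psi$ is a barrier. Hence $u^j\in\operatorname{int}P$ for $j\ge1$.

**Lemma 4** *For $j=\lceil12\ln(84C/\Delta)\rceil$, the point $u_k=u^j$ satisfies (2.2).*

**Proof:** Let $D$ be the diameter of $S_k$ in the norm $\|\cdot\|_G$. By (2.3), (3.2) and (3.6),

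$$D^2\le3\left(\frac{80C}{N\Delta}+4\right)\le\frac{21C}\Delta .$$

By Lemma 3, the map $E(u)=u-G^{-1}\nabla\phi(u)$ has Lipschitz constant $\frac{11}{12}$ on $S_k$ in this norm. Iteration (3.8) composes $E$ with a nonexpansive proximal map. Therefore $\|u^j-u^{j-1}\|_G\le(\frac{11}{12})^{j-1}D$. For $v\in S_k$, the optimality condition for $u^j$ gives

$$\langle\nabla\phi(u^j)+b_k\nabla\psi(u^j),u^j-v\rangle\le\langle G(E(u^{j-1})-E(u^j)),u^j-v\rangle\le\left(\tfrac{11}{12}\right)^jD^2\le\tfrac14 .$$

Removing the quadratic term from $\phi$ increases the left-hand side by

$$\gamma\langle H(u^j-v_k),v-u^j\rangle\le\tfrac\gamma4\|v-v_k\|_H^2\overset{(3.6)}\le\tfrac14. \qquad\square$$

> **Method for Almost Cubic Functions** (3.9)
>
> **Initialization.** Take $\arg\min F$ as the center, and set $\Delta=C$.
>
> **Stage** (while $\Delta>\eta$).
>
> **1.** Run scheme (2.1) with the data (3.4), (3.5), implementing its Step 2 by (3.8).
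>
> **2.** Take the points $u_k$ with weights $a_k/\bar A$ as the new center, and halve $\Delta$.
>
> **Output** the mean of the last center.

**Theorem 2** *Let $g$ be almost cubic on $P$, and let $0<\eta\le C/2$. Method (3.9) finds $c\in\operatorname{int}P$ with $g(c)-g^*\le\eta$. It computes $O(\nu^{1/4}\ln\frac C\eta)$ Hessians and $O(\nu^{1/4}\ln^2\frac C\eta)$ gradients of $g$, all at points of $P$.*

**Proof:** Suppose that a stage starts from a $\Delta$-center. By Lemmas 2 and 4 and Theorem 1, it ends after $T\le6N$ iterations, and

$$g(x_T)-g^*+\frac\delta\nu\sum_{k<T}\frac{a_k}{\bar A}\langle\nabla F(u_k),u_k-x^*\rangle\le\tfrac32\delta .$$

By (1.5) the sum is at least $-\nu$, so $g(x_T)-g^*\le\frac52\delta=\Delta/2$. Since $g(x_T)\ge g^*$, the sum is at most $\frac32\nu$. Thus the new family is a $(\Delta/2)$-center.

There are $\lceil\log_2(C/\eta)\rceil$ stages. Each uses at most $6N+1$ Hessians and $O(N\ln\frac C\eta)$ gradients. $\square$

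Let $x_F$ be the minimizer of a $\nu$-self-concordant barrier for $Q$. If $f$ in (1.3) is a cubic polynomial, then $g=f+\frac\epsilon{2R^2}\|\cdot-x_F\|^2$ satisfies (3.1) on $Q$ with $M=\nabla^2g$. Taking $C=2V$ and $\eta=\epsilon/2$, we obtain the following statement.

**Corollary 1** *A cubic polynomial that is convex on $Q$ can be minimized there to accuracy $\epsilon$ with $O(\nu^{1/4}\Lambda)$ Hessians and $O(\nu^{1/4}\Lambda^2)$ gradients.*

## 4 Second-order method for functions with Lipschitz third derivative

We return to problem (1.3). Now $F$ is a $\nu$-self-concordant barrier for $Q$, with minimizer $x_F$, and $x^*$ is a solution of (1.3).

On a small ball, a slightly regularized $f$ is almost cubic. Using Theorem 2 on such balls would cost a factor $\nu^{1/4}$ at every iteration. We do better by including the barrier in the outer prox-function, so that each trust region has a barrier parameter of order only $1+\nu\Lambda/N$.

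We apply scheme (2.1) with $P=Q$, $g=f$, $\psi=0$, $X=\operatorname{int}Q$, and

$$\delta=\frac\epsilon3,\qquad N=\lceil6K^{1/5}\rceil,\qquad\Theta=\frac{2\nu\Lambda}N,\qquad d(x)=\frac N{2R^2}\|x-x_F\|^2+\frac{F(x)-F(x_F)}\Theta. \tag{4.1}$$

Put $r^2=2R^2/N$, so that $\|v-v_k\|\le r$ on $S_k$. Define

$$\mu=\frac1{4r^2},\qquad g_k(v)=\varphi_k(v)+2\mu\|v-v_k\|^2,\qquad C=\frac{20V}\delta .$$

**Lemma 5** *At every iteration the following statements hold.*

*a) The set $S_k$ has an explicit $(1+\Theta)$-self-concordant barrier.*

*b) The function $g_k$ is almost cubic on $S_k$ and satisfies (3.2) there.*

*c) Every $u\in S_k$ with $g_k(u)-\min_{S_k}g_k\le\frac1{32C}$ satisfies (2.2).*

**Proof:** a) The function $\Phi=\Theta\beta_d(v_k,\cdot)$ is the sum of $F$ and a convex quadratic, and its minimal value is zero. Since $S_k=\{\Phi\le\Theta\}$, Lemma 1 applies.

b) By (2.3), the third derivative of $\varphi_k$ has Lipschitz constant $\hat L=256L_3/(\delta N^3)$. Let $M_0(v)=\nabla^2\varphi_k(v_k)+D^3\varphi_k(v_k)[v-v_k]$. Since $N^5\ge2048L_3R^4/\delta$, we have on $S_k$

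$$\|\nabla^2\varphi_k(v)-M_0(v)\|\le\tfrac12\hat Lr^2=\frac{256L_3R^2}{\delta N^4}\le\frac N{8R^2}=\mu. \tag{4.2}$$

Take $M=M_0+3\mu I$. Convexity of $\varphi_k$ on $S_k$ gives $M\succeq2\mu I$ there. Hence $M\preceq\nabla^2g_k\preceq M+2\mu I\preceq2M$.

By (2.3), the two quantities in (3.2) are at most $4L_0R/\delta+\frac12$ and $16L_1R^2/\delta+4$. Both are at most $C$.

c) Let $v\in S_k$ and $t=1/(4C)$. Then

$$-\frac1{32C}\le g_k(u+t(v-u))-g_k(u)\le t\langle\nabla g_k(u),v-u\rangle+\tfrac12t^2C .$$

Thus $\langle\nabla g_k(u),u-v\rangle\le\frac14$. Passing from $g_k$ to $\varphi_k$ adds $4\mu\langle u-v_k,v-u\rangle\le\mu r^2=\frac14$. $\square$

> **Superfast Method on a Convex Body** (4.3)
>
> Run scheme (2.1) with the data (4.1), and output its last point $x_T$.
>
> At Step 2, compute $u_k$ by method (3.9) with these settings:
>
> **a)** the objective $g_k$ and the feasible set $S_k$;
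>
> **b)** the barrier from Lemma 5a;
>
> **c)** the constant $C=20V/\delta$ and the accuracy $\eta=1/(32C)$.

**Theorem 3** *Method (4.3) finds $x\in Q$ with $f(x)-f^*\le\epsilon$. It calls the oracle only at points of $Q$. The number of Hessians is*

$$O\left(\Lambda\left[K^{1/5}+(\nu\Lambda)^{1/4}K^{3/20}\right]\right), \tag{4.4}$$

*and the number of gradients is at most $O(\Lambda)$ times this bound.*

**Proof:** Let $\bar x=x^*+\frac\delta V(x_F-x^*)$. By convexity, $f(\bar x)\le f^*+\delta$. By (1.5), $F(\bar x)-F(x_F)\le\nu\Lambda$, so $d(\bar x)\le N$. Thus (2.4) holds.

By Lemma 5 and Theorem 1, there are at most $6N$ outer iterations, and $f(x_T)-f^*\le\frac52\delta\le\epsilon$. Since $\ln(C/\eta)=O(\Lambda)$, Theorem 2 shows that each iteration needs $O((1+\Theta)^{1/4}\Lambda)$ Hessians and $O((1+\Theta)^{1/4}\Lambda^2)$ gradients. Finally,

$$N(1+\Theta)^{1/4}\le N+(2\nu\Lambda)^{1/4}N^{3/4}. \qquad\square$$

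When $K\ge(\nu\Lambda)^5$, the bound (4.4) is $O(\Lambda K^{1/5})$ with an absolute constant. So on every convex body the third-order rate is eventually recovered.

For comparison, let us check that $O(K^{1/5})$ third-order calls suffice for any $\nu$. One call at $z_k(v_k)$ gives the cubic Taylor polynomial $\Omega$ of $\varphi_k$ at $v_k$. By (4.2), the function $\Omega+\frac\mu2\|\cdot-v_k\|^2$ is convex on $S_k$. Let $u$ minimize it there. Since $\|\nabla\varphi_k(u)-\nabla\Omega(u)\|\le\frac16\hat Lr^3\le\frac13\mu r$, we have

$$\langle\nabla\varphi_k(u),u-v\rangle\le\tfrac23\mu r^2+\tfrac14\mu r^2<\tfrac12,\qquad v\in S_k.$$

So each of the at most $6N$ iterations needs one third derivative and one further gradient. By [3, Theorem 3], deterministic third-order methods need $\Omega(K^{1/5})$ calls already on Euclidean balls of large dimension, for which $\nu=1$.

## 5 Lower complexity bounds

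The hard function in [3] is a chain of terms $|x_i-x_{i+1}|^3$, hidden by a rotation. We cannot use absolute values, which make $L_3$ infinite. We cannot rotate either, because the method knows the set on which the cubes are convex. Instead we hide the chain as a route in a network.

Consider a method that calls the oracle at $x_1,\dots,x_k$ and outputs $x_{k+1}\in Q$. For an integer $s\ge1$, put

$$W=2^s,\qquad m=(k+2)s .$$

The network has levels $0,\dots,m$. Each level has $W$ nodes, labelled by binary words of length $s$. From the node $i_1\dots i_s$ of level $j<m$, two arcs lead to the nodes $i_2\dots i_s0$ and $i_2\dots i_s1$ of level $j+1$. These $2W$ arcs form *layer* $j$. Each node above level $0$ has two incoming arcs. The $W$ paths of length $s$ starting at a given node end at $W$ different nodes.

There is one variable $x_e$ for each arc, so the dimension is $n=2Wm$. We denote by $x^{(j)}$ the restriction of $x$ to layer $j$.

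Fix a source at level $0$. A *route* is a path $p_0,\dots,p_m$ from the source, and we identify it with the indicator vector of its arcs. The *exit* $e_j$ is the arc leaving $p_j$ that the route does not use. We divide a route into $k+2$ *blocks* of $s$ consecutive layers.

For a node $p$ at levels $1,\dots,m-1$, let $r_p(x)$ be its outflow minus its inflow. For the source, let $r_p(x)$ be its outflow minus one. The convex quadratic $q(x)=\sum_pr_p(x)^2$ vanishes on all routes.

We consider convex bodies $Q$ that contain all routes and satisfy, for some $\lambda>0$ and $\Gamma\ge1$,

$$x_e\ge-\lambda,\quad\|x^{(j)}\|_1\le\Gamma\quad\text{for all }x\in Q,\ e,\ j;\qquad\quad\lambda\le\frac1{12m},\quad W\ge\frac{4m\Gamma}\lambda. \tag{5.1}$$

The objective penalizes the exits of an unknown route:

$$f(x)=f_0(x)+q(x)+\sum_{j=0}^{m-1}\ell_j(x)^3,\qquad\ell_j(x)=x_{e_j}-\langle\xi_j,x^{(j)}\rangle,\qquad\|\xi_j\|_\infty\le\frac{4m}W. \tag{5.2}$$

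The small vectors $\xi_j$ will make the cubes invisible at earlier test points. The known function $f_0$ will ensure convexity. By (5.1),

$$|\ell_j(x)-x_{e_j}|\le\lambda\ \text{ on }Q,\qquad\quad\|\xi_j\|^2\le\frac{32m^2}W\le1. \tag{5.3}$$

We need a standard counting argument from the theory of $\ell_1$ sampling (compare [7]).

**Lemma 6** *Let $U$ be a subspace of $\mathbb R^{2W}$ of dimension at most $t$, and let $\tau>0$. For all but at most $t/\tau$ coordinates $e$, there is a vector $\xi$ with $\|\xi\|_\infty\le\tau$ such that $y_e=\langle\xi,y\rangle$ for all $y\in U$.*

**Proof:** Choose a basis $y^i$ of $U$, with $\|y^i\|_1=1$, that maximizes the absolute value of the determinant. By Cramer's rule, the coefficients of any $y\in U$ in this basis are at most $\|y\|_1$ in absolute value. Hence $|y_e|\le\tau_e\|y\|_1$, where $\tau_e=\sum_i|y^i_e|$. Since $\sum_e\tau_e\le t$, at most $t/\tau$ coordinates have $\tau_e>\tau$. For the others, the Hahn–Banach theorem gives $\xi$. $\square$

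**Lemma 7** *Let $Q$ contain all routes and satisfy (5.1). Let $f_0\ge0$ be smooth, with $f_0\le\frac1{20m^2}$ on all routes. For every deterministic second-order method with $k$ calls, which may be made anywhere in $\mathbb R^n$, there is a function (5.2) such that*

$$f(x_{k+1})-\min_Qf>\frac1{16m^2}. \tag{5.4}$$

**Proof:** Let $0\le t\le k+1$. Call an arc $e$ of layer $j$ *$t$-light* if some linear form $x_e-\langle\xi,x^{(j)}\rangle$ with $\|\xi\|_\infty\le4m/W$ vanishes at $x_1,\dots,x_t$. By Lemma 6, each layer has at most $tW/(4m)$ arcs that are not $t$-light.

Call a path of length $s$ *$t$-clean* if both outgoing arcs are $t$-light at each of its first $s$ nodes. Call a node of level $ts$ *$t$-good* if at least half of the paths of length $s$ from it are $t$-clean.

A random walk started at a uniform node of level $ts$ is uniformly distributed on every later level. So its first $s$ steps fail to be $t$-clean with probability at most $st/(4m)<\frac14$. By Markov's inequality, more than half of the nodes of level $ts$ are $t$-good.

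*Construction of the route.* The source is $0$-good. Suppose that $t-1$ blocks are fixed and end at a $(t-1)$-good node, and that the method produces $x_t$. The $(t-1)$-clean paths from this node reach at least $W/2$ different nodes. One of these nodes is $t$-good, and we take the corresponding path as block $t$.

For the layers $j$ of this block, we choose forms $\ell_j$ vanishing at $x_1,\dots,x_{t-1}$. If $t\le k$, we answer the call using the function $f_t$, obtained from (5.2) by keeping only the cubes of the first $t$ blocks. After the output $x_{k+1}$ has been treated in this way, we take any $(k+1)$-clean path as the last block, with forms vanishing at $x_1,\dots,x_{k+1}$.

Each form omitted from $f_t$ vanishes at $x_t$. Its cube therefore has zero value, gradient and Hessian there. So all answers agree with the final function $f$.

*The error.* Let $x=x_{k+1}$. The last arc of the route is $(k+1)$-light, so its flow at $x$ is at most $4m\Gamma/W\le\lambda$. Sum the residuals $r_{p_j}(x)$ over $j=0,\dots,m-1$. The flows on the other arcs of the route cancel. Each of the $m-1$ arcs entering $p_1,\dots,p_{m-1}$ from outside the route has flow at least $-\lambda$. Hence

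$$\sum_jx_{e_j}\ge1-m\lambda-\sqrt{mq(x)},\qquad\text{and so}\qquad\sum_j\ell_j(x)\ge\tfrac56-\sqrt{mq(x)}.$$

If $q(x)\le\frac1{9m}$, the last sum is at least $\frac12$, and Hölder's inequality gives $\sum_j\max\{\ell_j(x),0\}^3\ge\frac1{8m^2}$. Otherwise $q(x)\ge\frac1{8m^2}$. Since $\ell_j\ge-2\lambda$ on $Q$, in both cases

$$f(x)\ge\frac1{8m^2}-8m\lambda^3.$$

On the route itself, $f\le\frac1{20m^2}+m\lambda^3$. Since $9m\lambda^3\le\frac1{192m^2}$, inequality (5.4) follows. $\square$

To get a small barrier parameter, we use the set

$$Q_\lambda=\Big\{x:\ x_e>-\lambda\text{ for all }e,\ \ \sum_e\omega(x_e/\lambda)\le m/\lambda\Big\}.$$

It contains all routes, because $\omega(1/\lambda)\le1/\lambda$. By Lemma 1, it has a barrier with parameter $1+m/\lambda$, however large the width $W$ is.

The inequality $\omega(t)\ge\frac{t^2}{2(1+|t|)}$ implies $|t|\le2\omega(t)+\sqrt{2\omega(t)}$. Summing over a layer, we obtain

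$$\|x^{(j)}\|_1\le2m+2\sqrt{Wm\lambda}\le2\sqrt W,\qquad x\in Q_\lambda,$$

provided that $\lambda\le\frac1{12m}$ and $\sqrt W\ge2m$. Thus $Q_\lambda$ satisfies (5.1) with $\Gamma=2\sqrt W$ whenever

$$\lambda\le\frac1{12m},\qquad\sqrt W\ge\frac{8m}\lambda. \tag{5.5}$$

**Theorem 4** *Let $k\ge2$. In each of the following cases there are a number $m=O(k\ln k)$ and a convex body $Q$ with this property: every deterministic second-order method with $k$ calls has error greater than $\epsilon=\frac1{16m^2}$ on some cubic polynomial that is convex on $Q$. For these problems $\Lambda=O(\ln k)$.*

*a) The body $Q$ has dimension $O(m^9)$ and a self-concordant barrier with parameter $1+512m^4$. Consequently, $\Omega(\nu^{1/4}/\ln\nu)$ calls are necessary on sets with $\nu$-self-concordant barriers.*

*b) The body $Q$ is a product of simplices of total dimension $O(m^5)$, and $\epsilon\ge L_2R^3/(2200\,m^{7/2})$.*

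**Proof:** Take $\lambda=(8m)^{-3}$ and $f_0(x)=24\lambda\|x\|^2$. On routes, $f_0=24\lambda m\le\frac1{20m^2}$. For $x\in Q$ we have $\ell_j(x)\ge-2\lambda$. Hence the second derivative of $\ell_j^3$ along $h$ satisfies

$$6\ell_j(x)\ell_j(h)^2\ge-24\lambda\left(h_{e_j}^2+\|\xi_j\|^2\|h^{(j)}\|^2\right)\overset{(5.3)}\ge-48\lambda\|h^{(j)}\|^2. \tag{5.6}$$

So $f$ is convex on $Q$. Also $|\ell_j(h)|\le2\|h^{(j)}\|$, so we can take $L_2=48$.

a) Take $Q=Q_\lambda$ and the smallest $s\ge1$ with $W\ge(8m)^8$. Then (5.5) holds, $s=O(\ln k)$ and $W\le2(8m)^8$. For a given large $\nu$, use the largest $k$ with $1+512m^4\le\nu$.

b) Take $Q=\{x\ge0:\ \|x^{(j)}\|_1\le1\text{ for all }j\}$ and the smallest $s\ge1$ with $W\ge2048m^4$. Then (5.1) holds with $\Gamma=1$, $s=O(\ln k)$ and $W\le4096m^4$. Here $R=\sqrt{2m}$, so $L_2R^3\le136m^{3/2}$.

In both cases Lemma 7 applies. The dimension, the size of $Q$ and the coefficients of $f$ are bounded by polynomials in $m$. Hence $\Lambda=O(\ln k)$. $\square$

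Part a) matches Corollary 1 up to logarithmic factors. Part b) shows that no dimension-free rate polynomially faster than $k^{-7/2}$ is possible.

The bound in part a) extends to randomized methods when the oracle has finite precision.

**Theorem 5** *Let $k\ge2$ and $0<\zeta<1$. There are a number $m=O(k\ln\frac k\zeta)$ and a convex body $Q$ with a $(1+512m^4)$-self-concordant barrier such that the following holds. For every randomized method making $k$ calls in $Q$, there are a cubic polynomial convex on $Q$ and a second-order oracle with errors of norm at most $\zeta$, for which (5.4) holds with probability at least $\frac12$. The errors may depend on the number of the call.*

**Proof:** Take $\lambda$, $f_0$ and $Q_\lambda$ as in Theorem 4a, and put $\tau=\min\{\lambda,\zeta/6\}$. Choose the smallest $s\ge1$ with $\sqrt W\ge4m^2/\tau$. Then (5.5) holds and $s=O(\ln\frac k\zeta)$. Draw the route uniformly at random and set all $\xi_j=0$.

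Run the method, answering call $t$ with $f_t$. Then $x_t$ depends only on the random seed and the first $t-1$ blocks. Given these, each used arc and each exit in the blocks after block $t$ is uniform in its layer. Its flow at $x_t$ exceeds $\tau$ in absolute value with probability at most $\Gamma/(2W\tau)\le\frac1{4m^2}$. There are at most $2m^2$ such events for $t\le k+1$. So with probability at least $\frac12$, none of them occurs.

In this case the omitted cubes change the value, gradient and Hessian by at most $m\tau^3$, $3\sqrt m\,\tau^2$ and $6\tau$, respectively. Each of these is at most $\zeta$. The run therefore coincides with the run for the oracle that answers with $f_t$ when this is $\zeta$-accurate, and exactly otherwise.

The last arc of the route has flow at most $\lambda$ at $x_{k+1}$. So the error estimate in the proof of Lemma 7 applies. Averaging over routes gives one fixed route with the stated property. $\square$

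Finally, some mixed term in (1.2) is unavoidable.

**Theorem 6** *No deterministic second-order method solves all problems (1.3) in $\tilde O(K^{1/5}+\nu^{1/4})$ calls.*

**Proof:** Take $s$ as in Theorem 4a, with $k$ so large that $m\ge2000$. Put $\lambda=m^{-2}$, $\varrho=\frac1{2000m}\ge\lambda$ and $Q=Q_\lambda\cap\{\|x\|^2\le m\}$. Condition (5.5) holds. Adding the barrier of the ball to that of $Q_\lambda$, we get $\nu=m^3+2$. Let

$$f_0(x)=\sum_e\chi(x_e)+\frac{384}W\|x\|^2,\qquad\chi(t)=72\lambda\varrho\left(\sqrt{\varrho^2+t^2}-\varrho\right).$$

On routes, $f_0\le72m\lambda\varrho+384m/W\le\frac1{20m^2}$.

The function $\chi$ is convex. If $\ell_j(x)<0$ at some $x\in Q$, then $|x_{e_j}|\le\lambda\le\varrho$, and so $\chi''(x_{e_j})\ge24\lambda$. Moreover, $24\lambda\|\xi_j\|^2\le768/W$ by (5.3). The first inequality in (5.6) now shows that $f$ is convex on $Q$.

We can take $L_3=\max|\chi''''|=216\lambda/\varrho^2=O(1)$ and $R=2\sqrt m$. For $\epsilon=\frac1{16m^2}$, this gives $K=O(m^4)$ and $\Lambda=O(\ln m)$. Thus $K^{1/5}+\nu^{1/4}=O(m^{4/5})$. By Lemma 7, more than $k=\Omega(m/\ln m)$ calls are necessary. $\square$

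## 6 Conclusion

Nesterov [14] proposed classifying problems and methods by two parameters, the order of smoothness and the order of the oracle. For functions that are convex only on the feasible set, the geometry of the set is a third parameter. The gap between second- and third-order oracles is at most $\nu^{1/4}$ up to logarithms, and cubic polynomials attain it. On a fixed set the gap closes as the accuracy increases.

Several questions remain open.

- The exact joint dependence on $\nu$ and $K$ is unknown. Theorem 6 shows that a mixed term is necessary, but not that $\nu^{1/4}K^{3/20}$ is the right one.
- In terms of the dimension $n$, our bounds for cubic polynomials are $\Omega(n^{1/5}/\ln n)$ and $\tilde O(n^{1/4})$.
- Our lower bounds do not cover randomized methods with an exact oracle.
- We have not optimized the arithmetic cost of the auxiliary problems.
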